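# Sign Reversal of the Minimum Density Power Divergence Slope in Ordinal Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal regression is often fitted to learn the direction of an effect. Suppose the response is stochastically increasing in a single bounded covariate. Maximum likelihood with a log-concave error density then never gives a negative population slope, even if the model is wrong. We ask whether the same holds for the density power divergence. We prove that a smooth strictly proper score has this property if and only if its generalized residuals are ordered by category. With three or more categories, the density power divergence fails this test for every link and every tuning parameter $\alpha>0$.

The reversal needs no outliers. If log-log data are fitted with the complementary log-log link, the covariate has a density, and all categories except a fixed interior one become small, the fitted slope tends to minus the true slope.

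We also treat correctly specified models. For a strictly log-concave error density, a finite design, $m$ equally likely categories and $0<\alpha\le1$, the proportion of response outliers needed to reverse the sign has exact order $m^{-\alpha/(1+\alpha)}$. Finally, we give a bounded score that preserves the sign for all log-concave error densities, and whose efficiency at a given model can be made arbitrarily close to one.

## 1. Introduction

Ordinal responses record such things as the severity of an illness or the grade of a product. The first question asked of them is usually whether a treatment or a dose moves the response up or down. The cumulative link model of McCullagh [13] answers it through the sign of a slope.

Under maximum likelihood this answer depends little on the model being right. For the logit link, the two-sample score test is the Wilcoxon test [13], and the fitted odds ratio follows the Wilcoxon statistic closely even when the odds are not proportional [7].

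The maximum likelihood estimator (MLE) is, however, sensitive to outliers. Croux et al. [5] showed that leverage points drive its slope to zero and proposed a weighted version. Iannario et al. [8] built M-estimators from the generalized residuals. Pyne et al. [16] proposed the minimum density power divergence estimator (MDPDE), based on the divergence (DPD) of Basu et al. [1]. They explained its stability through a DPD-version of the generalized residuals, which is damped in unlikely categories. They also gave conditions for an explosive breakdown point of $1/2$, and simulated response outliers and a misspecified link. Momozaki and Nakagawa [14] gave conditions for a redescending influence function. Jana et al. [9] bounded the contamination needed to drive an MDPDE to the boundary of the parameter space.

These results do not detect an estimate that stays bounded and points the wrong way. Sign reversal has been used as a notion of breakdown in ranking [18]. To our knowledge, it has not been asked whether the MDPDE can reverse an effect that has the same direction at every cut-off of the scale. We show that it can, and that the damping of the residuals is the cause. Our main results, all for one bounded covariate, are as follows.

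- **(a)** We characterize the smooth strictly proper scores that never reverse a stochastically increasing effect. With three or more categories, no bounded separable Bregman score is among them.
- **(b)** For links with finite Fisher information, we determine which pairs of true and fitted links allow the MDPDE to reverse a weak two-sample effect. The pair simulated in [16] is one of them.
- **(c)** We give conditions under which a wrong link alone sends the fitted slope to minus the true slope.
- **(d)** For $0<\alpha\le1$ and two families of scales, we find the exact order of the breakdown point of the sign under response outliers. It tends to zero as the scale is refined, while that of the logit MLE does not.
- **(e)** For log-concave error densities, we construct a bounded, sign-preserving and nearly efficient score.

Section 2 sets up the problem, and Section 3 relates the sign to the generalized residuals. Section 4 treats misspecified links and response outliers. Section 5 gives the new score, Section 6 a numerical illustration, and Section 7 some concluding remarks. All proofs are in the Supplementary Material that follows.

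## 2. Parametric Model and Minimum Divergence Estimation

Let $Y\in\{1,\dots,m\}$ have conditional probabilities $q_j(x)$ given a real covariate $X=x$. Assume that the marginal probabilities $\pi_j=E\,q_j(X)$ are positive. A fixed design corresponds to $X$ uniform on the design points. We call $q$ *stochastically increasing* if every tail probability $Q_j(x)=\sum_{l>j}q_l(x)$ is nondecreasing on the support of $X$.

The fitted model has error distribution function $F$, cut-offs $-\infty=\gamma_0<\gamma_1<\dots<\gamma_m=\infty$, and probabilities

$$p_j(\gamma,t)=F(\gamma_j-t)-F(\gamma_{j-1}-t),\qquad p_\theta(x)=p(\gamma,\beta x),\qquad \theta=(\gamma,\beta).\tag{2.1}$$

A *score* assigns a loss $S(p,j)$ to a probability vector $p$ and a response $j$; see [6]. Write $S(p,v)=\sum_jv_jS(p,j)$ for any vector $v$. The following assumptions hold throughout.

**(A1)** $X$ is bounded and not almost surely constant.

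**(A2)** $F$ has a continuous positive density $f$. We set $f(\pm\infty)=0$.

**(A3)** On the open simplex, $S$ is continuously differentiable in $p$ and strictly proper, that is, $S(p,q)>S(q,q)$ for $p\ne q$.

A *separable Bregman score* has the form

$$S(p,j)=\sum_l\{p_l\psi'(p_l)-\psi(p_l)\}-\psi'(p_j),\qquad \psi\in C^2(0,1],\quad\psi''>0.\tag{2.2}$$

The choice $\psi(u)=u\ln u$ gives the MLE. The choice $\psi(u)=u^{1+\alpha}/\alpha$, with $\alpha>0$, gives the loss minimized in [16],

$$S_\alpha(p,j)=\sum_lp_l^{1+\alpha}-\Big(1+\frac1\alpha\Big)p_j^\alpha .$$

The population objective is $R(\theta)=E\,S(p_\theta(X),q(X))$. Its minimum need not be attained or unique, so we put

$$R_+=\inf_{\gamma,\ \beta\ge0}R(\gamma,\beta),\qquad R_-=\inf_{\gamma,\ \beta\le0}R(\gamma,\beta).$$

The *fitted slope is positive* if $R_+<R_-$, and *negative* if $R_-<R_+$. Along a sequence of problems it *tends to $b$* if, for every $\eta>0$, eventually $\inf_{|\beta-b|\ge\eta}R>\inf R$. All these notions concern global minimization.

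**Remark 2.1.** The loss $S_\alpha(p_\theta(x),j)$ is a bounded continuous function of the monotone functions $x\mapsto F(\gamma_l-\beta x)$. These losses therefore form a Glivenko–Cantelli class [17]. Under independent sampling with $m$ fixed, each strict inequality above holds almost surely for the empirical objective in all large samples. The reversals below are thus inherited by the estimator.

## 3. Generalized Residuals and the Sign of the Slope

Define the *generalized residuals* of a score by

$$r_j(\gamma)=-\frac{\partial}{\partial t}S(p(\gamma,t),j)\Big|_{t=0}.$$

Write $p_j=p_j(\gamma,0)$ and $e_j=\{f(\gamma_{j-1})-f(\gamma_j)\}/p_j$. For the score (2.2),

$$r_j(\gamma)=p_j\psi''(p_j)\,e_j+\text{a term not depending on }j.\tag{3.1}$$

The first term is $e_j$ for the MLE and $(1+\alpha)p_j^\alpha e_j$ for the MDPDE. Up to sign, $p_j^\alpha e_j$ is the DPD-version of the generalized residual introduced in [16].

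**Theorem 3.1.** *For given $S$, $F$ and $m$, the following are equivalent.*

*(i) $r_1(\gamma)\le\dots\le r_m(\gamma)$ for every $\gamma$.*

*(ii) For every $X$ and every stochastically increasing $q$, each $\theta$ with $\beta<0$ satisfies $R(\theta)>\min_\gamma R(\gamma,0)$.*

*(iii) For $X$ uniform on $\{-1,1\}$, no stochastically increasing $q$ has a negative fitted slope.*

*If the inequalities in (i) are strict, the fitted slope is positive whenever $q$ is stochastically increasing and $q(X)$ is not almost surely constant.*

We call a score *sign-preserving* when (i)–(iii) hold. For linear statistics, the connection between monotone category scores and stochastic order is classical [11, 12], and our proof that (i) implies (ii) uses the same covariance inequality. Theorem 3.1 shows that the condition also governs the global minimum of a nonconvex objective in which all cut-offs are estimated.

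**Corollary 3.2.**

*(a) If $m=2$, every separable Bregman score is sign-preserving.*

*(b) If $f$ is log-concave, the likelihood score is sign-preserving for every $m$. Its residuals are strictly ordered if $f$ is strictly log-concave.*

*(c) If $m\ge3$, no bounded separable Bregman score is sign-preserving, whatever the link. In particular, $S_\alpha$ is not sign-preserving for any $\alpha>0$.*

## 4. Robustness Studies

We now show that reversal occurs under the two departures from the model named in the Introduction, and that it can be large. Unless stated otherwise, the score is $S_\alpha$ with $\alpha>0$. The data come from (2.1) with an error distribution $F_0$ that satisfies (A2).

### 4.1 Misspecification of Links

Let $\varphi=f\circ F^{-1}$ and $\varphi_0=f_0\circ F_0^{-1}$. If the two error distributions have finite Fisher information for location, these functions are absolutely continuous on $[0,1]$, vanish at the endpoints, and have square-integrable derivatives.

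**Theorem 4.1.** *Suppose $F$ and $F_0$ have finite Fisher information. Let $X$ be uniform on $\{-1,1\}$, let the true slope be $\delta>0$, and choose the true cut-offs to give marginal probabilities $\pi$. There exist $m$ and $\pi$ for which the fitted slope is negative for all small $\delta$ if and only if*

$$\{\varphi(v)-\varphi(u)\}\{\varphi_0(v)-\varphi_0(u)\}<0\quad\text{for some }0<u<v<1.\tag{4.1}$$

*If (4.1) fails, then for every $m$ and $\pi$ the fitted slope is positive for all small $\delta$.*

**Remark 4.1.** For the probit, logit and Cauchy links, $\varphi$ increases up to $1/2$ and then decreases. So (4.1) fails for any two of them. For the complementary log-log link, $\varphi(u)=-(1-u)\ln(1-u)$ increases up to $1-1/e$. Hence (4.1) holds, with $u=1/2$ and $v=1-1/e$, when probit data are fitted with that link. This is the pair simulated in [16], there with five categories and a strong effect.

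For effects of arbitrary size we use the following assumptions.

**(B1)** The true slope is $\beta_0>0$, and one category $A$ has a fixed bounded latent interval $(a_0,b_0]$. The number and positions of the other true cut-offs are arbitrary.

**(B2)** $X$ has a Lebesgue density and $F$ is real analytic.

Under (B1), we measure the size of the other categories by

$$\rho=\Big\{\sum_{j\ne A}E\,q_j(X)^{1+\alpha}\Big\}^{1/(1+\alpha)}.$$

**Remark 4.2.** Assumption (B1) describes, for example, a scale with a broad "no change" category and graded changes on both sides. If $f_0$ is log-concave, the other cut-offs can be placed so that $\rho$ has order $m^{-\alpha/(1+\alpha)}$ (Lemma S.2). At $\alpha=0$, in contrast, $\rho=1-\pi_A$ for every such scale. The logit, probit, log-log and complementary log-log densities are analytic and strictly log-concave, and only the first two are symmetric.

**Theorem 4.2.** *Assume (B1) and (B2). Let $f$ be log-concave and not symmetric about any point, and let $F_0(z)=1-F(-z)$. Then the fitted slope tends to $-\beta_0$ as $\rho\to0$.*

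This applies to log-log data fitted with the complementary log-log link, and conversely. The data contain no outliers, and by Corollary 3.2(b) the likelihood slope is positive on every one of these scales.

### 4.2 Breakdown Point of the Sign

Now let $F_0=F$, so that the fitted slope equals $\beta_0$ in the absence of outliers. As in [16], an *$\epsilon$-contamination* leaves the covariate unchanged and replaces $q(x)$ by

$$h(x)=(1-\epsilon)q(x)+\epsilon k(x),$$

where $k(x)$ is an arbitrary probability vector. Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some $\epsilon$-contamination has a negative fitted slope. Put $\epsilon^*=1$ if there is none.

**Theorem 4.3.** *Let $0<\alpha\le1$, assume (B1), and let $f=f_0$ be strictly log-concave and symmetric about zero. There are constants $c,C>0$, depending only on $\alpha,F,\beta_0,a_0,b_0$ and the law of $X$, such that the following hold.*

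*(a) Every $\epsilon$-contamination with $\epsilon\le c\rho$ has a positive fitted slope.*

*(b) If $C\rho\le1$, some stochastically increasing $C\rho$-contamination has a negative fitted slope.*

*(c) If (B2) also holds, the fitted slope at the contamination in (b) tends to $-\beta_0$ as $\rho\to0$.*

*In particular, $c\rho\le\epsilon^*\le C\rho$, uniformly in $m$ and in the remaining cut-offs.*

The breakdown point also vanishes without a dominant category or a symmetric link.

**Theorem 4.4.** *Let $0<\alpha\le1$ and let $f=f_0$ be strictly log-concave. Fix $\beta_0>0$ and a covariate $X$ with finite support, and choose the true cut-offs so that $\pi_j=1/m$ for all $j$. There are constants $c,C>0$ such that, for all large $m$,*

$$c\,m^{-\alpha/(1+\alpha)}\le\epsilon^*\le C\,m^{-\alpha/(1+\alpha)}.$$

*The upper bound is achieved by a stochastically increasing contamination.*

At the contaminations that give these upper bounds, the likelihood slope is positive by Corollary 3.2(b). For the logit link the comparison extends to all contaminations.

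**Proposition 4.5.** *Take the logit link and the likelihood score. In the setting of Theorem 4.3, and in that of Theorem 4.4 for large $m$, $\epsilon^*$ is bounded below by a positive constant that does not depend on $m$ or on the remaining cut-offs.*

On fine scales, the sign of the MDPDE therefore tolerates an arbitrarily small fraction of the response outliers that the sign of the logit MLE tolerates. This does not contradict the explosive breakdown point in [16]. In Theorem 4.3(c), the slope keeps its magnitude in the limit.

## 5. A Bounded Divergence that Preserves the Sign

By Corollary 3.2(c), a bounded sign-preserving score for $m\ge3$ must lie outside the class (2.2). We borrow from Basu and Lindsay [2] the device of smoothing the data and the model with the same kernel. The misclassification model of Copas [3] is a related idea for binary responses. We choose the kernel to be totally positive of order two [10]. For $0<\tau<1$, put

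$$W_{jl}=\frac{\tau^{|j-l|}}{\sum_{i=1}^m\tau^{|j-i|}},\qquad \widetilde S_\tau(p,j)=-\sum_{l=1}^mW_{jl}\ln(pW)_l ,$$

where $p$ is treated as a row vector.

**Theorem 5.1.** *Let $f$ be log-concave.*

*(a) The score $\widetilde S_\tau$ is bounded and satisfies (A3).*

*(b) Its generalized residuals are strictly increasing in $j$. Hence every nonconstant stochastically increasing effect has a positive fitted slope.*

*(c) If $\beta\ne0$, the estimating function $\nabla_\theta\widetilde S_\tau(p_\theta(x),j)$ is bounded over $x\in\mathbb R$ and tends to zero as $|x|\to\infty$.*

*(d) If $f$ is continuously differentiable, then at any fixed, correctly specified model the sandwich covariance matrix tends to the inverse Fisher information as $\tau\to0$.*

Like the DPD, this score gives vanishing influence to remote covariate values. Unlike the DPD, at a given covariate value it always treats a higher response as evidence for a higher latent location.

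## 6. Numerical Illustration

For the logit link, $e_j=\Pi_{j-1}+\Pi_j-1$, where $\Pi_j=F(\gamma_j)$. Consider two groups of equal size with response distributions

$$\text{control: }(0.50,\ 0.45+\delta,\ 0.05-\delta),\qquad\text{treated: }(0.50,\ 0.45-\delta,\ 0.05+\delta).$$

The treatment only moves subjects upwards. At the pooled distribution, $\pi_2^\alpha e_2=0.45^{1+\alpha}$ exceeds $\pi_3^\alpha e_3=0.95\times0.05^\alpha$ for every $\alpha\ge0.35$. By Lemma S.1, for each such $\alpha$ the fitted treatment effect is negative for all small $\delta>0$.

The white wine data [4] analyzed in [16] have counts $20,163,1457,2198,880,175,5$ in grades $3,\dots,9$. Take these marginal frequencies, the logit link, and the value $\alpha=0.68$ selected in [16].

| Grade | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $e_j$ | −0.996 | −0.959 | −0.628 | 0.118 | 0.747 | 0.962 | 0.999 |
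| $\pi_j^\alpha e_j$ | −0.024 | −0.095 | −0.275 | 0.069 | 0.232 | 0.100 | 0.009 |

The DPD residuals rank the grades as $5,4,3,9,6,8,7$. In a two-group comparison with these margins, a weak treatment that moves wines from grade 7 to grade 8 would be fitted as harmful. We make no claim about the signs in the multiple regression reported in [16].

## 7. Conclusions

The factor $p_j^\alpha$ that stabilizes the MDPDE also changes the order of the generalized residuals. By Theorem 3.1, that order is exactly what protects the sign of a monotone effect. The loss can be severe on fine scales, and it can be avoided while keeping a bounded score.

Our results concern one covariate. The constants in Theorems 4.3 and 4.4 are not optimized, and we have not determined the breakdown point of $\widetilde S_\tau$ under contaminations that destroy the stochastic order.

## Supplementary Material: Proofs

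We repeatedly use the monotone likelihood ratio property [10].

**(MLR)** If $f$ is log-concave and $t<t'$, then $L(z)=f(z-t')/f(z-t)$ is nondecreasing. It is strictly increasing if $f$ is strictly log-concave. The ratio $p_j(\gamma,t')/p_j(\gamma,t)$ is a weighted average of $L$ over $(\gamma_{j-1},\gamma_j]$, so it is nondecreasing in $j$.

### S.1 Proofs for Section 3

**Lemma S.1.** *Let $X$ be uniform on $\{-1,1\}$, let $\pi=p(\gamma,0)$, and let $q(x)=\pi+\delta xv_\delta$, where the entries of $v_\delta$ sum to zero and $v_\delta\to v$ as $\delta\downarrow0$. If $\sigma=\sum_jv_jr_j(\gamma)\neq0$, the fitted slope has the sign of $\sigma$ for all small $\delta$.*

*Proof.* Replacing $X$ by $-X$ if necessary, assume $\sigma<0$. With $p_\pm=p(\gamma',\pm\beta)$,

$$R(\gamma',\beta)=\tfrac12\{S(p_+,\pi)+S(p_-,\pi)\}+\tfrac\delta2\{S(p_+,v_\delta)-S(p_-,v_\delta)\}.\tag{S.1}$$

By continuity, there is a box $U$ centered at $(\gamma,0)$ on which $\partial_tS(p(\gamma',t),v_\delta)>0$ for all small $\delta$. Hence $R\ge S(\pi,\pi)$ on $U\cap\{\beta\ge0\}$.

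To treat the complement of $U$, take any $p$ and let $p'=(1-a)\pi+ap$ with $0<a<1$. Propriety at $p'$ gives

$$(1-a)S(p',\pi)+aS(p',p)\le(1-a)S(p,\pi)+aS(p,p).$$

Since $S(p',p)\ge S(p,p)$, we get $S(p',\pi)\le S(p,\pi)$. So the infimum of $S(\cdot,\pi)$ outside a small ball around $\pi$ is its minimum on the boundary sphere, which exceeds $S(\pi,\pi)$.

The parameter $(\gamma',\beta)$ is a continuous function of $(p_+,p_-)$. Outside $U$, at least one of $p_\pm$ therefore lies outside a fixed ball around $\pi$. The first term of (S.1) is then at least $S(\pi,\pi)+\eta$, for a fixed $\eta>0$.

Fix $\delta_0>0$ so that $\tilde q(x)=\pi+\delta_0xv_\delta$ stays in a compact subset of the open simplex. Then $S(p,\tilde q)\ge S(\tilde q,\tilde q)\ge-C$ for all $p$. Since $q=(1-a)\pi+a\tilde q$ with $a=\delta/\delta_0$, outside $U$ we have

$$R\ge(1-a)\{S(\pi,\pi)+\eta\}-aC>S(\pi,\pi)$$

for small $\delta$. Thus $R_+=S(\pi,\pi)=R(\gamma,0)$.

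The first term of (S.1) is even in $\beta$, so $\partial_\beta R(\gamma,0)=-\delta\sum_jv_{\delta,j}r_j(\gamma)>0$. Hence $R_-<R_+$. ∎

**Proof of Theorem 3.1.** Assume (i), and put $\Delta_j(p)=S(p,j+1)-S(p,j)$. Then

$$R(\theta)=E\,S(p_\theta(X),1)+\sum_{j<m}E\{Q_j(X)\Delta_j(p_\theta(X))\}.$$

Condition (i), applied to shifted cut-offs, shows that $t\mapsto\Delta_j(p(\gamma,t))$ is nonincreasing. If $\beta<0$, both factors in each product are nondecreasing in $X$, so their covariance is nonnegative. Consequently

$$R(\theta)\ge E\,S(p_\theta(X),\pi)>S(\pi,\pi)=\min_\gamma R(\gamma,0).$$

The second inequality is strict because $p_\theta(X)$ is not almost surely constant. This proves (ii), and (ii) clearly implies (iii).

If (i) fails, then $r_l(\gamma)>r_{l+1}(\gamma)$ for some $l$ and $\gamma$. Apply Lemma S.1 with $v_\delta=v$, where $v_l=-1$, $v_{l+1}=1$ and the other entries vanish. This $q$ is stochastically increasing and has a negative fitted slope, so (iii) fails.

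For the last assertion, choose $\gamma$ with $p(\gamma,0)=\pi$. Propriety gives $\sum_j\pi_jr_j(\gamma)=0$, whence

$$\partial_\beta R(\gamma,0)=-\operatorname{Cov}(X,r_Y)=-\sum_{j<m}(r_{j+1}-r_j)\operatorname{Cov}(X,Q_j(X)).\tag{S.2}$$

All the covariances in the sum are nonnegative, and at least one is positive. So $R_+<S(\pi,\pi)=R_-$. ∎

**Proof of Corollary 3.2.** (a) By (3.1), $r_2-r_1=\{\psi''(p_1)+\psi''(p_2)\}f(\gamma_1)>0$.

(b) The residual $e_j$ is the $f$-weighted average of $-f'/f$ over $(\gamma_{j-1},\gamma_j]$. This function is nondecreasing under log-concavity, and strictly increasing under strict log-concavity.

(c) Since $S(p,j)-S(p,l)=\psi'(p_l)-\psi'(p_j)$, boundedness forces $\psi'(0+)>-\infty$. Thus $\{1+\psi''(1-F(z))\}f(z)$ is integrable at $+\infty$, and it tends to zero along some sequence $z_n\to\infty$. Fix $\gamma_1,\dots,\gamma_{m-2}$ and put $\gamma_{m-1}=z_n$. By (3.1),

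$$r_{m-1}-r_m\longrightarrow\psi''(1-F(\gamma_{m-2}))\,f(\gamma_{m-2})>0,$$

so condition (i) of Theorem 3.1 fails. ∎

### S.2 Proofs for Section 4.1

**Proof of Theorem 4.1.** Put $\Pi_j=\pi_1+\dots+\pi_j$. As $\delta\to0$, the true cut-offs tend to $F_0^{-1}(\Pi_j)$. Hence $q$ has the form required in Lemma S.1, with $v_j=\varphi_0(\Pi_{j-1})-\varphi_0(\Pi_j)$. By (3.1),

$$\frac{\sigma}{1+\alpha}=\sum_j\pi_j^{\alpha-1}\{\varphi(\Pi_j)-\varphi(\Pi_{j-1})\}\{\varphi_0(\Pi_j)-\varphi_0(\Pi_{j-1})\}.$$

The first and last terms are positive. If (4.1) fails, the others are nonnegative, so $\sigma>0$.

If (4.1) holds, let one category have $(\Pi_{j-1},\Pi_j)=(u,v)$. Its term is a fixed negative number. Cut the rest of $[0,1]$ into categories of probability at most $\eta$. By the Cauchy–Schwarz inequality, their terms total at most $\eta^\alpha\|\varphi'\|_2\|\varphi_0'\|_2$ in absolute value. So $\sigma<0$ for small $\eta$. Lemma S.1 completes the proof. ∎

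From now on, put $s=(1+\alpha)/2$ and

$$d(a,b)=b^{1+\alpha}-(1+1/\alpha)ab^\alpha+a^{1+\alpha}/\alpha .$$

For conditional probability vectors $h$ and $p$, define

$$D(h,p)=E\sum_jd(h_j(X),p_j(X)),\qquad N(h,p)^2=E\sum_j\{h_j(X)^s-p_j(X)^s\}^2.$$

When the data follow $h$, the objective equals $D(h,p_\theta)$ up to an additive constant. The quantity $N$ satisfies the triangle inequality.

The functions $d(a,b)$ and $(a^s-b^s)^2$ are continuous and homogeneous of degree $1+\alpha$. On the segment $a+b=1$, both are positive except at $a=b$, where both vanish to exactly second order. Hence there are $c_1,c_2>0$, depending only on $\alpha$, with

$$c_1N^2\le D\le c_2N^2.\tag{S.3}$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$, on the unspecified cut-offs, or on the width $w$ introduced later.

**Lemma S.2.**

*(a) Let $f$ be log-concave and $|\beta X|\le T$. Any latent interval, bounded or not, can be cut into $n$ categories whose probabilities satisfy $\sum_jp_j(X)^{1+\alpha}\le(M/n)^\alpha$, where $M=1+2T\max f$.*

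*(b) Under (B1), the numbers $n_-$ and $n_+$ of categories below and above $A$ satisfy $n_\pm^{-\alpha}\le C\rho^{1+\alpha}$.*

*Proof.* (a) By unimodality, the envelope $\sup_{|t|\le T}f(z-t)$ has integral $M$. Cut the interval into $n$ pieces on which the envelope has equal integrals. Then each $p_j(X)\le M/n$, and $\sum_jp_j(X)\le1$.

(b) Hölder's inequality gives $\sum_{j>A}q_j(x)^{1+\alpha}\ge n_+^{-\alpha}\{1-F_0(b_0-\beta_0x)\}^{1+\alpha}$. Take expectations. The argument for $n_-$ is the same. ∎

**Lemma S.3.** *Assume (B2), and write $P_{a,b,\beta}(x)=F(b-\beta x)-F(a-\beta x)$. Let $a_*<b_*$ be finite and $\beta_*\ne0$. Suppose $a_n<b_n$ and $P_{a_n,b_n,\beta_n}(X)\to P_{a_*,b_*,\beta_*}(X)$ in probability. Then $|\beta_n|\to|\beta_*|$. If $f$ is not symmetric about any point, then $\beta_n\to\beta_*$.*

*Proof.* Suppose $|\beta_n|\to\infty$ along a subsequence. We may assume that $a_n/\beta_n$ and $b_n/\beta_n$ converge in $[-\infty,\infty]$. Then $P_{a_n,b_n,\beta_n}(x)$ tends to $0$ or $1$ for all but at most two values of $x$. This is impossible, because $X$ has a density and $0<P_{a_*,b_*,\beta_*}<1$. So $(\beta_n)$ is bounded.

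Let $(a,b,\beta)$ be any subsequential limit, with $-\infty\le a\le b\le\infty$. The functions $P_{a,b,\beta}$ and $P_{a_*,b_*,\beta_*}$ agree on a set of positive Lebesgue measure, and hence on $\mathbb R$ by analyticity. The second is positive and vanishes at $\pm\infty$. This forces $\beta\ne0$ and $-\infty<a<b<\infty$. Integrating over $x$ gives

$$(b-a)/|\beta|=(b_*-a_*)/|\beta_*|=:\ell.$$

Now $P_{a,b,\beta}/\ell$ is the density of $(V-Z)/\beta$, where $V$ is uniform on $(a,b)$ and $Z\sim F$ is independent of $V$. The same holds for the starred parameters. In both cases the uniform summand ranges over an interval of length $\ell$. Its characteristic function has only isolated zeros, so it can be cancelled.

Thus $Z/\beta$ and $Z/\beta_*$ have the same law up to a shift. Comparing interquartile ranges gives $|\beta|=|\beta_*|$. If $\beta=-\beta_*$, then $Z$ is symmetric about some point. ∎

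**Proof of Theorem 4.2.** Let $p^*$ be the member of the fitted model with slope $-\beta_0$ in which category $A$ has latent interval $(-b_0,-a_0]$. Cut the two remaining half-lines into $n_-$ and $n_+$ categories by Lemma S.2(a). Since $F_0(z)=1-F(-z)$,

$$p_A^*(x)=F(\beta_0x-a_0)-F(\beta_0x-b_0)=q_A(x).\tag{S.4}$$

By (S.3) and Lemma S.2,

$$\inf_\theta D(q,p_\theta)\le c_2\sum_{j\ne A}E\{q_j(X)^{1+\alpha}+p_j^*(X)^{1+\alpha}\}\le C\rho^{1+\alpha}.$$

If the theorem failed, there would be a sequence of scales with $\rho\to0$ and parameters with $|\beta_n+\beta_0|\ge\eta$ and $D(q,p_{\theta_n})\to0$. By (S.3), the fitted probability of category $A$ would converge to $q_A(X)$ in probability. Lemma S.3 and (S.4) would then give $\beta_n\to-\beta_0$, a contradiction. ∎

### S.3 Proofs for Section 4.2

For $u,u'\in\mathbb R^m$, let $u\wedge u'$ be the vector of minors $u_ju_l'-u_lu_j'$, $j<l$. Lagrange's identity gives $\|u\wedge u'\|\le\|u\|\|u'\|$ in the Euclidean norm.

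For a member $p$ of the model, let $u=(p_j(X)^s)_j$ and $u'=(p_j(X')^s)_j$, where $X'$ is an independent copy of $X$. Define

$$\kappa=\frac{\|u\wedge u'\|}{\|u\|+\|u'\|},\qquad\Lambda(p)=(E\kappa^2)^{1/2}.$$

**Lemma S.4.** *Let $f$ be log-concave, and let $p$ be a member of the model with $\Lambda(p)>0$. There is $c_\alpha>0$, depending only on $\alpha$, such that the fitted slope at $h$ has the sign of the slope of $p$ whenever $N(h,p)\le c_\alpha\Lambda(p)$.*

*Proof.* Let $p_\theta$ have a slope that is zero or of the opposite sign. Form $v,v'$ from $p_\theta$ as $u,u'$ were formed from $p$. By (MLR), the product of corresponding entries of $u\wedge u'$ and $v\wedge v'$ is nonpositive. With $\xi=\|u-v\|$ and $\xi'=\|u'-v'\|$, it follows that

$$\|u\wedge u'\|\le\|u\wedge u'-v\wedge v'\|\le\xi\|u'\|+\xi'\|u\|+\xi\xi'.$$

Note that $\kappa\le(\|u\|+\|u'\|)/4$. If both $\xi$ and $\xi'$ were less than $\kappa/2$, the right side would be less than $\frac9{16}\|u\wedge u'\|$, which is impossible. So $\xi^2+\xi'^2\ge\kappa^2/4$. Taking expectations gives $N(p,p_\theta)\ge\Lambda(p)/3$.

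By the triangle inequality and (S.3), for $c_\alpha<1/3$,

$$D(h,p_\theta)\ge c_1(\tfrac13-c_\alpha)^2\Lambda(p)^2,\qquad D(h,p)\le c_2c_\alpha^2\Lambda(p)^2.$$

Choose $c_\alpha$ so small that the first bound exceeds the second. ∎

**Lemma S.5.** *Let $f$ be strictly log-concave. Fix $\beta\neq0$ and a bounded latent interval $(a,b]$ for category $A$. Every member $p$ of the model with this slope and this interval satisfies $\Lambda(p)^2\ge c\sum_{j\ne A}E\,p_j(X)^{1+\alpha}$.*

*Proof.* We may assume $\beta>0$. Choose $x_-<x_+$ such that $\{X\le x_-\}$ and $\{X\ge x_+\}$ have positive probability. Let $L(z)=f(z-\beta x_+)/f(z-\beta x_-)$.

By (MLR), $p_j(x_+)/p_j(x_-)\ge L(b)$ for all $j>A$, while $p_A(x_+)/p_A(x_-)=\zeta L(b)$ for a fixed $\zeta<1$. For $j>A$, the function $\omega_j=p_j/p_A$ is nondecreasing. Therefore $\omega_j(x)\le\zeta\omega_j(x')$ whenever $x\le x_-$ and $x'\ge x_+$.

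Since $p_A(X)$ is bounded away from zero, on the event $\{X\le x_-,\,X'\ge x_+\}$ we have

$$u_Au_j'-u_ju_A'=u_Au_A'\{\omega_j(X')^s-\omega_j(X)^s\}\ge c\,\omega_j(X')^s.$$

Monotonicity of $\omega_j$ and the bound $\omega_j\ge p_j$ now give

$$E(u_Au_j'-u_ju_A')^2\ge c\,E\{\omega_j(X)^{1+\alpha}\mid X\ge x_+\}\ge c\,E\,p_j(X)^{1+\alpha}.$$

For $j<A$, use $L(a)$ and exchange the roles of $X$ and $X'$. Sum over $j\neq A$, and use $\|u\|,\|u'\|\le1$. ∎

When $\alpha\le1$ we have $s\le1$, so $|a^s-b^s|\le|a-b|^s$. Hence

$$N(h,p)^2\le\sum_jE|h_j(X)-p_j(X)|^{1+\alpha}.\tag{S.5}$$

In particular, every $\epsilon$-contamination satisfies

$$N(h,q)\le\sqrt2\,\epsilon^s.\tag{S.6}$$

Note also that a conditional probability vector $h$ is an $\epsilon$-contamination exactly when $h_j\ge(1-\epsilon)q_j$ for all $j$.

**Proof of Theorem 4.3.** (a) Lemma S.5 gives $\Lambda(q)\ge c\rho^s$. Apply (S.6) and Lemma S.4 with $p=q$.

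(b) By taking the constant in the statement large, we may assume that $\rho$ is small. Lemma S.2(b) then gives $n_+\ge2$.

For $0<w\le1$, let $p^*$ have slope $-\beta_0$, with latent intervals $(-b_0,-a_0]$ for category $A$ and $(-a_0,-a_0+w]$ for category $A+1$. Cut the remaining half-lines into $n_-$ and $n_+-1$ categories by Lemma S.2(a). By the symmetry of $f$, we have $p_A^*=q_A$ and

$$p^*_{A+1}(x)=F(a_0-\beta_0x)-F(a_0-w-\beta_0x).$$

This lies between $cw$ and $Cw$ on the support of $X$. Lemma S.5 therefore gives $\Lambda(p^*)\ge cw^s$.

Put $\lambda(x)=p^*_{A+1}(x)/Q_A(x)$, so that $\lambda\le Cw$. This is the ratio of the true probabilities of the latent intervals $(a_0-w,a_0]$ and $(b_0,\infty)$. By (MLR), it is nonincreasing in $x$.

Take $w$ small enough that $\lambda<1$. Recode each response above $A$ as $A+1$ with probability $\lambda(x)$. The resulting probabilities are

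$$h_j=q_j\ \ (j\le A),\qquad h_{A+1}=(1-\lambda)q_{A+1}+p^*_{A+1},\qquad h_j=(1-\lambda)q_j\ \ (j>A+1).$$

This is a $Cw$-contamination. Its tail probabilities are $Q_j$ for $j\le A$ and $(1-\lambda)Q_j$ for $j>A$, so it is stochastically increasing.

We have $h_A=p_A^*$ and $|h_{A+1}-p^*_{A+1}|\le q_{A+1}$. For all other $j$, $|h_j-p_j^*|\le\max(q_j,p_j^*)$. By (S.5) and Lemma S.2,

$$N(h,p^*)\le C\rho^s.\tag{S.7}$$

Let $w$ be a sufficiently large fixed multiple of $\rho$. Then $N(h,p^*)\le c_\alpha\Lambda(p^*)$, and Lemma S.4 shows that the fitted slope is negative.

(c) By (S.3) and (S.7), $\inf_\theta D(h,p_\theta)\to0$ as $\rho\to0$. Suppose the assertion fails. Since $R_-<R_+$, along some sequence of scales we can choose parameters with $\beta_n<0$, $|\beta_n+\beta_0|\ge\eta$ and $D(h,p_{\theta_n})\to0$. Because $h_A=q_A$, Lemma S.3 gives $|\beta_n|\to\beta_0$, a contradiction. ∎

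**Proof of Theorem 4.4.** In this proof put $\rho=m^{-\alpha/(1+\alpha)}$, so that $\rho^s=m^{-\alpha/2}$. Since the design is finite, $q_j(X)\le C/m$ for every $j$. To bound $\Lambda$ from below, it suffices to bound $\kappa$ at one pair of distinct design points.

*Lower bound.* For large $m$, each of the latent intervals $(0,1]$ and $(2,3]$ contains at least $cm$ true categories. Each of these has probability at least $c/m$ at every design point.

Take one category from each interval. By the strict form of (MLR), their likelihood ratios differ by a factor bounded away from one. The corresponding minor is thus at least $cm^{-(1+\alpha)}$ in absolute value. There are at least $cm^2$ such pairs, so $\|u\wedge u'\|\ge cm^{-\alpha}$.

Also $\|u\|+\|u'\|\le Cm^{-\alpha/2}$, and hence $\Lambda(q)\ge c\rho^s$. Now (S.6) and Lemma S.4 give $\epsilon^*\ge c\rho$.

*Upper bound.* Let $j_1=\lfloor m/3\rfloor$, $j_2=\lfloor2m/3\rfloor$ and $\rho\le w\le1$. Let $p^*$ have slope $-\beta_0$, with latent intervals $(0,w]$ for category $j_1$ and $(2,2+w]$ for category $j_2$. Cut the three remaining intervals by Lemma S.2(a). For large $m$, each receives at least $m/4$ categories.

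For $p^*$, the minor indexed by $(j_1,j_2)$ is at least $cw^{1+\alpha}$ in absolute value, again by strict (MLR). Moreover,

$$\|u\|^2+\|u'\|^2\le C(w^{1+\alpha}+m^{-\alpha})\le Cw^{1+\alpha}.$$

Thus $\Lambda(p^*)\ge cw^s$.

Put $\lambda=p^*_{j_1}+p^*_{j_2}\le Cw$. Define $h_j=(1-\lambda)q_j+p_j^*$ for $j\in\{j_1,j_2\}$, and $h_j=(1-\lambda)q_j$ otherwise. This is a $Cw$-contamination. As in (S.7), $N(h,p^*)\le C\rho^s$. By Lemma S.4, the fitted slope is negative when $w$ is a sufficiently large fixed multiple of $\rho$.

*Stochastic order.* The true cut-offs $\gamma_{j_1}$ and $\gamma_{j_2}$ stay in a fixed interval $[-z_0,z_0]$. Write $\bar F=1-F$. For design points $x<x'$, (MLR) shows that both $F(z-\beta_0x')/F(z-\beta_0x)$ and $\bar F(z-\beta_0x')/\bar F(z-\beta_0x)$ increase with $z$. The first is below one and the second above one. So there is $c_0>0$ such that, for all such pairs,

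$$\begin{aligned}F(z-\beta_0x')&\le(1-c_0)F(z-\beta_0x)&&(z\le z_0),\\ \bar F(z-\beta_0x)&\le(1-c_0)\bar F(z-\beta_0x')&&(z\ge-z_0),\\ \bar F(z-\beta_0x)&\le\bar F(z-\beta_0x')-c_0&&(|z|\le z_0).\end{aligned}$$

For $j<j_1$, the contamination multiplies $\Pr(Y\le j\mid x)$ by $1-\lambda(x)$. For $j\ge j_2$, it multiplies $\Pr(Y>j\mid x)$ by $1-\lambda(x)$. For the remaining $j$, it changes $\Pr(Y>j\mid x)$ by at most $\lambda(x)$. When $m$ is large, $\lambda<c_0/2$. The three inequalities then cover these three cases in turn, so $h$ is stochastically increasing. ∎

**Proof of Proposition 4.5.** For log-concave $f$, the function $\ln\{F(b)-F(a)\}$ is concave on $\{a<b\}$ [15]. So $R$ is convex.

Let $h$ be an $\epsilon$-contamination with $\epsilon<1$, and choose $\gamma$ so that $p(\gamma,0)$ equals its marginal distribution $\pi^h$. At $(\gamma,0)$ the gradient of $R$ in $\gamma$ vanishes, and $\partial_\beta R=-\operatorname{Cov}_h(X,e_Y)$. By convexity, the fitted slope is positive if this covariance is positive.

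For the logit link, $|e_j|\le1$ and $e_{j+1}-e_j=\pi_j^h+\pi_{j+1}^h\ge(1-\epsilon)\pi_j$. Split the covariance into its $q$ and $k$ parts, and expand the first as in (S.2). This gives

$$\operatorname{Cov}_h(X,e_Y)\ge(1-\epsilon)^2\sum_{j<m}\pi_j\operatorname{Cov}(X,Q_j(X))-\epsilon E|X-EX|.$$

All terms of the sum are nonnegative. Under (B1), the term $j=A$ is a fixed positive number. In the setting of Theorem 4.4, at least $cm$ true cut-offs lie in $[0,1]$, and each contributes at least $c/m$. In both cases the right side is positive for all $\epsilon$ below a fixed constant. ∎

### S.4 Proof of Theorem 5.1

(a) We have $\tau^{m-1}/m\le(pW)_l\le1$, so the score is smooth and bounded. The difference $\widetilde S_\tau(p,q)-\widetilde S_\tau(q,q)$ is the Kullback–Leibler divergence between $qW$ and $pW$. The matrix $(\tau^{|j-l|})$ has determinant $(1-\tau^2)^{m-1}$, so $W$ is invertible and the score is strictly proper.

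(b) Differentiation gives

$$r_j=\sum_lW_{jl}\,\tilde e_l,\qquad\tilde e_l=\frac{\sum_ip_iW_{il}e_i}{\sum_ip_iW_{il}}.$$

Under positive weights on $\{1,\dots,m\}$, two nonconstant nondecreasing sequences have positive covariance. So reweighting by one of them, if it is positive, strictly raises the mean of the other.

The sequence $e_i$ is nondecreasing by Corollary 3.2(b), and $e_1<0<e_m$. The ratio $W_{i,l+1}/W_{il}$ equals $\tau$ for $i\le l$ and $1/\tau$ for $i>l$. Hence $\tilde e_l<\tilde e_{l+1}$. Similarly, $W_{j+1,l}/W_{jl}$ is a fixed multiple of $\tau$ for $l\le j$ and the same multiple of $1/\tau$ for $l>j$. Hence $r_j<r_{j+1}$, and Theorem 3.1 applies.

(c) By the lower bound in (a), the norm of the gradient is at most a constant, depending on $\tau$ and $m$, times $(1+|x|)\sum_{l<m}f(\gamma_l-\beta x)$. A log-concave density is bounded and decays at least exponentially, which gives the claim.

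(d) At the model, the sandwich matrix is $J_\tau^{-1}\Omega_\tau J_\tau^{-1}$, where

$$J_\tau=E\sum_l\frac{\nabla(p_\theta W)_l\,\nabla(p_\theta W)_l^{T}}{(p_\theta W)_l},\qquad\Omega_\tau=E\big\{\nabla\widetilde S_\tau\,\nabla\widetilde S_\tau^{T}\big\}.$$

As $\tau\to0$, $W$ tends to the identity. By (A1) and (A2), the entries of $p_\theta(X)$ are bounded away from zero and have bounded gradients. So both matrices tend to the Fisher information.

That matrix is nonsingular. A null direction $(\dot\gamma,\dot\beta)$ would satisfy $\dot\gamma_j-\dot\beta X=0$ almost surely for all $j$, and so it is zero by (A1). ∎
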